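\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ND}{\mathrm{ND}}
\newcommand{\err}{\mathrm{err}}
\title{\bf\Large Exploiting the spectrum in submatrix approximations of matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An entry of $f(A)$ can be approximated by evaluating $f$ on a small principal submatrix of the sparse matrix $A$. Hamadi, Mahdavi-Amiri and Schweitzer bounded the error by the best uniform polynomial approximation of $f$ on the numerical range. For arbitrary $A$ and $f$ analytic near the numerical range, we replace the uniform norm by a weighted one. The weight is a product of two shifted GMRES residual norms, and the price is a factor quadratic in the number of GMRES steps. With zero steps one recovers the earlier bound. If the submatrix covers a neighborhood of both indices, the weight depends on $A$ alone, and the bound is sharp in the worst case up to the quadratic factor. It yields exponential convergence in cases where the earlier bound yields none. For Hermitian matrices with spectrum in a fixed finite union of intervals, we determine the worst-case error of such submatrices for every bounded $f$, up to constants that depend only on the intervals.
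\end{abstract}

\section{Introduction}
Selected entries of a matrix function $f(A)$ are needed in electronic structure theory and in network analysis, among other fields. When $A$ is sparse, $[f(A)]_{ij}$ often depends only weakly on the parts of $A$ far from $i$ and $j$. One may then evaluate $f$ on a principal submatrix and read off the corresponding entry. For banded matrices, an algorithm of this type was analyzed by Cortinovis, Kressner and Massei~\cite{CKM}.

Hamadi, Mahdavi-Amiri and Schweitzer~\cite{HMS} use the nonzero diagonals of $A$ to construct an index set $\Delta^{(k)}_{ij}$ whose submatrix reproduces $[p(A)]_{ij}$ for all polynomials of degree at most $k$. Their main error estimate \cite[Theorem~4.2]{HMS} bounds the error for a general $f$ by
\begin{equation}\label{old}
2\Q\min_{\deg p\le k}\ \max_{z\in\W(A)}|f(z)-p(z)|,
\end{equation}
and by half of this if $\Delta_{ij}^{(k)}$ is empty. Here $\W(A)$ is the numerical range, $\Q=1$ for Hermitian $A$, and $\Q=1+\sqrt2$ otherwise. The recent proofs of Crouzeix's conjecture by Jin~\cite{Jin} and by Lorist and Schwenninger~\cite{LS} lower the latter constant to $2$.

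Whatever the constant, \eqref{old} gives equal importance to all points of $\W(A)$, including those far from the spectrum. For example, it does not tend to zero when $f$ is a step function with its jump in a spectral gap. One cannot simply discard these points, because the submatrix may have eigenvalues there.

Here, we show that they can be weighted down. Our main result, Theorem~\ref{main}, is a family of bounds for the submatrices of~\cite{HMS} whose first member is~\eqref{old}. If the index set contains all nodes within $r-1$ steps of $i$ or $j$, and $f$ is analytic near $\W(A)$, it bounds the error by
\begin{equation}\label{new}
2\Q(r+1)(1+2\pi r)\min_{\deg p\le 2r-1}\ \max_{z\in\W(A)}w_r(z)\,|f(z)-p(z)|.
\end{equation}
The weight $w_r(z)\le1$ is the product of the residual norms after $r$ GMRES steps for $(A-zI)x=e_j$ and $(A^T-zI)x=e_i$. For normal $A$ with spectrum in a regular compact set $K$ with connected complement, it is exponentially small outside $K$. We show that the weighted approximation error in~\eqref{new} is also a worst-case lower bound, up to a factor $2$. For Hermitian matrices with spectrum in finitely many intervals, we obtain upper and lower bounds that match up to constants independent of $r$ and $f$.

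Adaptation to the spectrum is well known for Krylov methods; see Knizhnerman~\cite{Kn1,Kn2}, the contour integral bounds of~\cite{CGMM}, which also involve shifted linear systems, and the near-optimality results for Stieltjes functions of positive definite matrices in~\cite{Sch,CPe}. Thomas, Chen and Ortner~\cite{TCO} use potential theory to prove exponential convergence of interpolation and moment-based schemes for gapped Hamiltonians. For the restriction of a Schr\"odinger operator to a subdomain, Chen and Lu~\cite{CL} prove exponential accuracy of the density under the assumption that the restriction also has a gap. Our result for spectral projectors of matrices needs no such assumption. To our knowledge, neither the weighted best approximation bound for arbitrary matrices nor the two-sided Hermitian estimate has appeared before.

\subsection{Outline}
Section~\ref{s2} collects facts on index sets and on the numerical range. In Section~\ref{s3} we prove a division lemma, which is our tool for nonnormal matrices. The main theorem and its sharpness are the subject of Section~\ref{s4}. Section~\ref{s5} derives convergence rates and applies them to a Toeplitz matrix, and Section~\ref{s6} treats Hermitian matrices with spectral gaps. We conclude in Section~\ref{s7}.

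\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_K$ for the supremum norm on $K$, and $\Pi_k$ for the polynomials of degree at most $k$, with $\Pi_{-1}=\{0\}$. For a weight $w\ge0$ on a set $W$, let
\[
E_k(f,W;w):=\inf_{p\in\Pi_k}\ \sup_{z\in W}w(z)|f(z)-p(z)|,\qquad E_k(f,W):=E_k(f,W;1).
\]
We call $f$ \emph{admissible} for $A$ if it is analytic near $\W(A)$, or if $A$ is Hermitian and $f$ is bounded on $\W(A)$. The shifted GMRES residual norm is
\[
\rho_r(z;A,v):=\min\{\|q(A)v\|:\ q\in\Pi_r,\ q(z)=1\},
\]
and for fixed indices $i,j$ we set
\[
w_r(z):=\rho_r(z;A^T,e_i)\,\rho_r(z;A,e_j).
\]

\section{Basic material -- index sets and the numerical range}\label{s2}
We first recall the construction of~\cite{HMS}. For $A\in\C^{n\times n}$, let $\ND(A)=\{t-s:[A]_{st}\ne0\}$, and put
\[
\Sd_0=\{0\},\qquad \Sd_\ell=(\Sd_{\ell-1}+\ND(A))\cap\{1-n,\dots,n-1\},\qquad \U_k=\Sd_0\cup\dots\cup\Sd_k,
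\]
\[
\Delta_{ij}^{(k)}=\{1,\dots,n\}\cap\bigcup_{\ell+\ell'\le k}\big((i+\Sd_\ell)\cap(j-\Sd_{\ell'})\big).
\]
Given $M\subseteq\{1,\dots,n\}$, let $P$ be the matrix that restricts a vector to $M$, and let $B=PAP^T$ be the principal submatrix. The quantity we study is
\[
\err_{ij}(f,A,M):=\big|[f(A)]_{ij}-(Pe_i)^Tf(B)Pe_j\big|,
\]
where the second term is zero if $M$ is empty.

\begin{definition}
The set $M$ has \emph{depth} $r\ge1$ for $(i,j)$ if it contains the supports of $A^\ell e_j$ and $(A^T)^\ell e_i$ for $0\le\ell<r$.
\end{definition}

Part~(a) of the next lemma is from \cite[Section~4]{HMS}, and part~(b) is the usual exactness argument for Krylov methods.

\begin{lemma}\label{sets}
\begin{enumerate}
\item[(a)] If $M\supseteq\Delta_{ij}^{(k)}$, then $\err_{ij}(p,A,M)=0$ for $p\in\Pi_k$.
\item[(b)] If $M$ has depth $r$, then $\err_{ij}(p,A,M)=0$ for $p\in\Pi_{2r-1}$, and
\begin{equation}\label{comp}
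q(B)Pe_j=Pq(A)e_j,\qquad q(B^T)Pe_i=Pq(A^T)e_i\qquad(q\in\Pi_r).
\end{equation}
\item[(c)] The set $\{1,\dots,n\}\cap\big((i+\U_{r-1})\cup(j-\U_{r-1})\big)$ has depth $r$. If $\ND(A)=-\ND(A)$, $j-i\in\Sd_d$ and $k\ge d+2r-2$, then $\Delta_{ij}^{(k)}$ has depth $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The entry $[A^\ell]_{ij}$ is a sum over walks $i=t_0,\dots,t_\ell=j$ with increments in $\ND(A)$. Each $t_a$ lies in $(i+\Sd_a)\cap(j-\Sd_{\ell-a})$, so for $\ell\le k$ the walk stays in $M$.

(b) For $\ell<r$ we have $P^TPA^\ell e_j=A^\ell e_j$. Induction gives $B^\ell Pe_j=PA^\ell e_j$ for $\ell\le r$, and likewise for the transposes. For $a\le r-1$ and $b\le r$, it follows that
\[
(Pe_i)^TB^{a+b}Pe_j=\big((A^T)^ae_i\big)^TP^TPA^be_j=[A^{a+b}]_{ij}.
\]

(c) If $t$ is in the support of $A^\ell e_j$, there is a walk $t=t_0,\dots,t_\ell=j$, so $t\in j-\Sd_\ell$. Under the additional assumptions, induction on $a$ gives $t_{\ell-a}-i\in\Sd_{d+a}$. Hence $t\in\Delta_{ij}^{(d+2\ell)}$. The support of $(A^T)^\ell e_i$ is treated in the same way.
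\end{proof}

In particular, $\Delta_{ii}^{(2r-1)}$ has depth $r$ when the diagonal pattern is symmetric. For any pattern, depth $r$ can be reached with at most $2|\U_{r-1}|$ indices.

We also need the complete form of the numerical range inequality. If $H=[H_{ab}]$ is a matrix-valued function, analytic near $\W(A)$, then the block matrix $[H_{ab}(A)]$ satisfies
\begin{equation}\label{cp}
\big\|[H_{ab}(A)]\big\|\le\Q\max_{z\in\W(A)}\|H(z)\|.
\end{equation}
Crouzeix and Palencia~\cite{CP} proved this with $\Q=1+\sqrt2$, and the preprint~\cite{OAI} gives $\Q=2$. For non-Hermitian matrices, $\Q$ may be read below as either value. To treat all cases together, we set
\[
\Q_d:=\begin{cases}1&\text{if the matrix under consideration is Hermitian,}\\ \Q\,(1+\pi d)&\text{otherwise.}\end{cases}
\]

\section{Dividing by a vector of polynomials}\label{s3}
If $|h|\le|q|$ on the spectrum of a Hermitian matrix $A$, then $\|h(A)v\|\le\|q(A)v\|$. For nonnormal matrices this implication fails, and we need a factorization with analytic factors in its place. In this section we show that a pointwise inequality yields such a factorization after a polynomial of low degree has been subtracted.

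Let $F:\C\to\C^N$ have components in $\Pi_d$ with no common zero, and define
\[
\kappa(z):=\frac{\operatorname{dist}(F'(z),\C F(z))}{\|F(z)\|}.
\]
We denote area measure by $m$. The following estimate uses the integral-geometric argument by which Wegert and Trefethen~\cite{WT} proved Spijker's lemma.

\begin{lemma}\label{length}
For every $z\in\C$, we have $\displaystyle\int_\C\frac{\kappa(\zeta)}{|\zeta-z|}\,\mathrm dm(\zeta)\le\pi^2d$.
\end{lemma}
\begin{proof}
Fix $\vartheta$ and regard $G(t)=F(z+te^{\mathbf i\vartheta})$, $t\in\R$, as a curve in $\R^{2N}$. The spherical curve $G/\|G\|$ has speed
\[
\operatorname{dist}(G'(t),\R G(t))/\|G(t)\|\ge\kappa(z+te^{\mathbf i\vartheta}).
\]
By Crofton's formula on the sphere (see \cite[Section~2]{EK}), its length is $\pi$ times the expected number of real zeros of $\xi\cdot G(t)$, where $\xi$ is a uniformly distributed unit vector. Almost surely this is a nonzero polynomial of degree at most $d$. Thus $\int_\R\kappa(z+te^{\mathbf i\vartheta})\,\mathrm dt\le\pi d$. Integrating over $0\le\vartheta<\pi$ gives the claim in polar coordinates.
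\end{proof}

The formula in the next proof is a one-variable division formula of the kind introduced by Berndtsson~\cite{Be}. Lemma~\ref{length} allows us to bound it in terms of the degree alone.

\begin{lemma}\label{division}
Let $\Omega\subset\C$ be open and bounded, and let $h$ be analytic on $\Omega$ with $|h|\le\|F\|$. Then there are $p\in\Pi_{d-1}$ and an analytic $H:\Omega\to\C^N$ such that
\[
h=p+F^TH\qquad\text{and}\qquad\|H(z)\|\le1+\pi d\quad(z\in\Omega).
\]
\end{lemma}
\begin{proof}
The smooth function $\Psi=\overline F/\|F\|^2$ satisfies $F^T\Psi=1$, and hence $F^T\bar\partial\Psi=0$. Differentiation gives
\[
\bar\partial\Psi=\frac1{\|F\|^2}\,\overline{\Big(F'-\frac{F^*F'}{\|F\|^2}F\Big)},\qquad\text{so}\qquad\|\bar\partial\Psi\|=\frac{\kappa}{\|F\|}.
\]
Define
\[
H(z)=h(z)\Psi(z)-\frac1\pi\int_\Omega\frac{h(\zeta)\,\bar\partial\Psi(\zeta)}{z-\zeta}\,\mathrm dm(\zeta).
\]
Since $h\,\bar\partial\Psi$ is bounded on $\Omega$, the function $H$ is continuous. Since $1/(\pi z)$ is a fundamental solution of $\bar\partial$, we have $\bar\partial H=0$ on $\Omega$ in the sense of distributions, so $H$ is analytic. The norm bound follows from $\|h\Psi\|\le1$, $\|h\,\bar\partial\Psi\|\le\kappa$ and Lemma~\ref{length}. Finally, $F(\zeta)^T\bar\partial\Psi(\zeta)=0$ gives
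\[
h(z)-F(z)^TH(z)=\frac1\pi\int_\Omega h(\zeta)\Big(\frac{F(z)-F(\zeta)}{z-\zeta}\Big)^T\bar\partial\Psi(\zeta)\,\mathrm dm(\zeta),
\]
which is a polynomial in $z$ of degree at most $d-1$.
\end{proof}

We now apply this to bilinear forms that vanish on polynomials of low degree.

\begin{lemma}\label{bilinear}
Let $C$ be a square matrix, $u,v$ vectors, and $\Theta=(\theta_a)$, $\Phi=(\varphi_b)$ finite vectors of polynomials. Put
\[
\alpha^2=\sum_a\|\theta_a(C^T)u\|^2,\qquad\beta^2=\sum_b\|\varphi_b(C)v\|^2.
\]
\begin{enumerate}
\item[(a)] If $C$ is Hermitian and $|h|\le\|\Theta\|\,\|\Phi\|$ on its spectrum, then $|u^Th(C)v|\le\alpha\beta$.
\item[(b)] Suppose that $\Theta$ and $\Phi$ vanish nowhere, that $\deg\Theta+\deg\Phi\le d$, and that $u^Tp(C)v=0$ for $p\in\Pi_{d-1}$. If $h$ is analytic near $\W(C)$ and $|h|\le\|\Theta\|\,\|\Phi\|$ on $\W(C)$, then $|u^Th(C)v|\le\Q(1+\pi d)\alpha\beta$.
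\end{enumerate}
\end{lemma}
\begin{proof}
(a) With orthonormal eigenpairs $(\lambda_l,x_l)$,
\[
|u^Th(C)v|\le\sum_l\|\Theta(\lambda_l)\|\,|u^Tx_l|\cdot\|\Phi(\lambda_l)\|\,|x_l^*v|\le\alpha\beta
\]
by the Cauchy--Schwarz inequality.

(b) Let $F=(\theta_a\varphi_b)_{a,b}$, so that $\|F\|=\|\Theta\|\,\|\Phi\|>0$. Given $\epsilon>0$, we have $|h|\le(1+\epsilon)\|F\|$ on a bounded open neighborhood of $\W(C)$. There, Lemma~\ref{division} gives $h=p+\sum_{a,b}\theta_aH_{ab}\varphi_b$ with $p\in\Pi_{d-1}$. The Frobenius norm of $[H_{ab}(z)]$, and hence its spectral norm, is at most $(1+\epsilon)(1+\pi d)$. The polynomial $p$ does not contribute, so
\[
u^Th(C)v=\sum_{a,b}\big(\theta_a(C^T)u\big)^TH_{ab}(C)\big(\varphi_b(C)v\big).
\]
Apply \eqref{cp} and let $\epsilon\to0$.
\end{proof}

\begin{proposition}\label{weighted}
Suppose that $u^Tp(C)v=0$ for all $p\in\Pi_k$. If $f$ is admissible for $C$ and $r,s\ge0$ satisfy $r+s\le k+1$, then
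\[
|u^Tf(C)v|\le\Q_{r+s}\sqrt{(r+1)(s+1)}\;E_k\big(f,\W(C);\ \rho_s(\cdot\,;C^T,u)\,\rho_r(\cdot\,;C,v)\big).
\]
\end{proposition}
\begin{proof}
For $\epsilon>0$, equip $\Pi_r$ with the Hilbert norm $\|q\|_\epsilon^2=\|q(C)v\|^2+\epsilon\sum_\ell|q_\ell|^2$, where the $q_\ell$ are the coefficients of $q$. Let $\Phi_\epsilon$ be an orthonormal basis. It vanishes nowhere, because its span contains the constants, and it has $\beta^2\le r+1$. By the Cauchy--Schwarz inequality,
\[
1/\|\Phi_\epsilon(z)\|=\min\{\|q\|_\epsilon:\ q\in\Pi_r,\ q(z)=1\},
\]
which decreases to $\rho_r(z;C,v)$ as $\epsilon\downarrow0$. Define $\Theta_\epsilon$ in the same way from $\Pi_s$, $C^T$ and $u$.

Let $X$ be the spectrum of $C$ if $C$ is Hermitian, and $X=\W(C)$ otherwise. For $p\in\Pi_k$, Lemma~\ref{bilinear} applied to a multiple of $f-p$ gives
\[
|u^Tf(C)v|\le\Q_{r+s}\sqrt{(r+1)(s+1)}\;\max_X\frac{|f-p|}{\|\Theta_\epsilon\|\,\|\Phi_\epsilon\|}.
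\]
For a decreasing sequence of continuous functions on a compact set, the maxima converge to the maximum of the limit. We let $\epsilon\downarrow0$ and then take the infimum over $p$.
\end{proof}

\section{A weighted error bound for principal submatrices}\label{s4}
The error of the submatrix approximation is a bilinear form of the kind just considered. Indeed, with
\begin{equation}\label{Cuv}
C=A\oplus B,\qquad u=e_i\oplus(-Pe_i),\qquad v=e_j\oplus Pe_j,
\end{equation}
we have $\err_{ij}(f,A,M)=|u^Tf(C)v|$. This leads to our main result.

\begin{theorem}\label{main}
Let $A\in\C^{n\times n}$, let $i,j\in\{1,\dots,n\}$, and let $f$ be admissible for $A$.
\begin{enumerate}
\item[(a)] If $M\supseteq\Delta_{ij}^{(k)}$, then, with the notation \eqref{Cuv}, for every integer $0\le s\le(k+1)/2$,
\[
\err_{ij}(f,A,M)\le(s+1)\Q_{2s}\,E_k\big(f,\W(A);\ \rho_s(\cdot\,;C^T,u)\,\rho_s(\cdot\,;C,v)\big).
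\]
\item[(b)] If $M$ has depth $r$, then for every integer $0\le s\le r$,
\[
\err_{ij}(f,A,M)\le2(s+1)\Q_{2s}\,E_{2r-1}(f,\W(A);w_s).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\W(B)\subseteq\W(A)$, we have $\W(C)=\W(A)$. Moreover, $C$ is Hermitian exactly when $A$ is. Part~(a) now follows from Lemma~\ref{sets}(a) and Proposition~\ref{weighted}. In case~(b), the identities \eqref{comp} give
\begin{equation}\label{root2}
\|q(C)v\|\le\sqrt2\,\|q(A)e_j\|,\qquad\|q(C^T)u\|\le\sqrt2\,\|q(A^T)e_i\|\qquad(q\in\Pi_r).
\end{equation}
Hence $\rho_s(\cdot\,;C^T,u)\rho_s(\cdot\,;C,v)\le2w_s$. By Lemma~\ref{sets}(b), Proposition~\ref{weighted} applies with $k=2r-1$.
\end{proof}

For $M=\Delta_{ij}^{(k)}$ and $s=0$, the weight in (a) is the constant $\|u\|\,\|v\|$. It equals $1$ if $M$ is empty and $2$ otherwise, so we recover both cases of \cite[Theorem~4.2]{HMS}. Part~(b) with $s=r$ gives~\eqref{new}.

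\begin{remark}
If $M$ has depth $r$ and $s<r$, then $\|q(A)e_j\|=\|q(B)Pe_j\|$ for $q\in\Pi_s$, and similarly for $e_i$. Thus $w_s$ can be obtained from two Arnoldi runs on the submatrix. The only global information needed to evaluate the bound is an enclosure of $\W(A)$.
\end{remark}

\subsection{Sharpness of the weight}
For an individual matrix, the error can be much smaller than any bound of this type. The next result shows that among matrices with a given numerical range and, up to a factor $2$, a given weight, one can gain at most a factor $O(r^2)$ over Theorem~\ref{main}(b), or $O(r)$ in the Hermitian case. The use of approximation-theoretic duality to build hard matrices for a given $f$ also appears in~\cite{MS}.

\begin{theorem}\label{sharp}
Let $A,i,j$ be given, let $r\ge2$ and $k=2r-1$, and let $f$ be admissible for $A$ and continuous on $\W(A)$. Suppose that $E:=E_k(f,\W(A);w_r)>0$. Then there is a matrix $A'\in\C^{n'\times n'}$ with $\W(A')=\W(A)$, Hermitian if $A$ is, with the following properties for the entry $(n',1)$. Its set $\Delta'=\Delta^{(k)}_{n',1}$ has depth $r$, its weight $w_r'$ satisfies $\frac12w_r\le w_r'\le2w_r$, and
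\[
\err_{n',1}(f,A',\Delta')\ge\tfrac12\max\big\{E,\ E_k(f,\W(A');w_r')\big\}.
\]
\end{theorem}
\begin{proof}
If $q(A)e_j=0$ or $q(A^T)e_i=0$ for a nonzero $q\in\Pi_r$, then $w_r$ vanishes outside at most $r$ points, and interpolation gives $E=0$. So this does not occur, and $w_r$ is positive and continuous. By the duality theorem for best uniform approximation~\cite{RS}, there are finitely many $z_l\in\W(A)$, numbers $t_l>0$ with sum $1$, and unimodular $\epsilon_l$, such that the functional
\[
h\mapsto\sum_lt_l\epsilon_lw_r(z_l)h(z_l)
\]
vanishes on $\Pi_k$ and takes the value $E$ at $f$. Set
\[
D=\operatorname{diag}(z_l),\qquad x_l=\epsilon_l\sqrt{t_l}\,\rho_r(z_l;A^T,e_i),\qquad y_l=\sqrt{t_l}\,\rho_r(z_l;A,e_j).
\]
The definition of $\rho_r$ gives $\|q(D)x\|\le\|q(A^T)e_i\|$ and $\|q(D)y\|\le\|q(A)e_j\|$ for $q\in\Pi_r$. In this proof, let
\[
C=A\oplus A\oplus D,\qquad u=\alpha\,(e_i\oplus0\oplus x),\qquad v=\beta\,(0\oplus e_j\oplus y),
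\]
where $\alpha,\beta\in[2^{-1/2},1]$ make $u$ and $v$ unit vectors. Then $u^Tp(C)v=0$ for $p\in\Pi_k$, and
\begin{equation}\label{ab}
u^Tf(C)v=\alpha\beta E,\qquad\alpha\beta\,w_r\le\rho_r(\cdot\,;C^T,u)\,\rho_r(\cdot\,;C,v)\le2\alpha\beta\,w_r.
\end{equation}

It remains to choose coordinates. Let $v_0,\dots,v_{r-1}$ be the Arnoldi vectors of $(C,v)$, and $u_0,\dots,u_{r-1}$ those of $(C^*,\overline u)$. Since $k=2r-1$, we have $u_a^*v_b=u_a^*Cv_b=0$ for all $a,b$. Let $\omega$ be the size of $C$, put $n'=1+k\omega$, and enlarge $C$ to size $n'$ by a direct summand $z_1I$. Let $A'$ represent the enlarged matrix in the following orthonormal basis. The vector $v_\ell$ has position $1+\ell\omega$ and $u_\ell$ has position $n'-\ell\omega$. A basis of the rest of $\C^\omega$ is placed strictly between positions $1+(r-1)\omega$ and $1+r\omega$. The added summand fills the remaining positions.

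For $\ell\le r-2$, the vector $Cv_\ell$ lies in the span of $v_0,\dots,v_{\ell+1}$, and $C^*u_\ell$ lies in the span of $u_0,\dots,u_{\ell+1}$. Every other nonzero off-diagonal entry of $A'$ has column index at least $1+(r-1)\omega$ and row index at most $1+r\omega$. As $v_1^*Cv_0\neq0$, it follows that $\min\ND(A')=-\omega$. Therefore $1-n'=-k\omega$ is a sum of at most $k$ elements of $\ND(A')$ in only one way, and
\[
\Delta'=\{1,1+\omega,\dots,1+k\omega\}.
\]
These are the positions of the $v_\ell$ and $u_\ell$, so $\Delta'$ has depth $r$. The submatrix is block upper triangular, since $u_a^*Cv_b=0$. It therefore returns $0$ as the approximation of $[f(A')]_{n',1}=u^Tf(C)v$. All claims now follow from~\eqref{ab} and $\frac12\le\alpha\beta\le1$.
\end{proof}

\begin{remark}\label{linear}
A factor of order $r$ in Theorem~\ref{main}(b) with $s=r$ is unavoidable. Let $A$ be the Jacobi matrix of size $n>r$ for the Chebyshev polynomials $T_\ell$, and take $i=j=1$, $M=\{1,\dots,r\}$ and $f=T_{2r}=2T_r^2-1$. Then $[f(A)]_{11}=0$ and $f(B)=-I$, so the error is $1$. On the other hand,
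\[
\frac1{w_r(\cos\vartheta)}=1+2\sum_{\ell=1}^r\cos^2\ell\vartheta=\frac12\Big(2r+1+\frac{\sin(2r+1)\vartheta}{\sin\vartheta}\Big)\ge\frac{2r+1}4,
\]
so $E_{2r-1}(f,\W(A);w_r)\le4/(2r+1)$.
\end{remark}

\section{Convergence rates and an application to Toeplitz matrices}\label{s5}
Let $K\subset\C$ be a compact set with connected complement that is regular for the Dirichlet problem. Let $g$ be the Green function of the complement with pole at infinity, extended continuously by zero to $K$. We use three classical facts \cite[Sections~5.5 and~6.3]{Ra}:
\begin{enumerate}
\item[(i)] Every $q\in\Pi_k$ satisfies $|q(z)|\le\|q\|_K\,e^{kg(z)}$.
\item[(ii)] The Fekete polynomials $q_r$ satisfy $(|q_r|/\|q_r\|_K)^{1/r}\to e^g$ locally uniformly outside $K$.
\item[(iii)] If $f$ is analytic on $\{g<\gamma\}$, then $\limsup_kE_k(f,K)^{1/k}\le e^{-\gamma}$.
\end{enumerate}
We relate $A$ to $K$ through the condition
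\begin{equation}\label{LK}
\max\{\|q(A)e_j\|,\ \|q(A^T)e_i\|\}\le L\|q\|_K\qquad(q\in\Pi_r).
\end{equation}
For instance, it holds with $L=1$ if $A$ is normal with spectrum in $K$. The next theorem shows that the submatrix approximation inherits the rate in~(iii), although it uses no knowledge of $K$.

\begin{theorem}\label{rate}
Let $W\subset\C$ be compact and $0<\gamma'<\gamma$. Let $f$ be a function on $W\cup\{g<\gamma\}$ that is bounded on $W$ and analytic on $\{g<\gamma\}$. There is a constant $c$, depending only on $f,K,W,\gamma,\gamma'$, such that
\[
\err_{ij}(f,A,M)\le c\,L^2e^{-2r\gamma'}
\]
whenever $\W(A)\subseteq W$, $f$ is admissible for $A$, $M$ has depth $r$, and \eqref{LK} holds.
\end{theorem}
\begin{proof}
Choose $\gamma'<\gamma_1<\gamma_2<\gamma$ and $0<\epsilon<\gamma_1-\gamma'$. The constant $c$ may change from line to line. We first claim that
\begin{equation}\label{wg}
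w_r\le c\,L^2e^{-2r(g-\epsilon)}\quad\text{on }W.
\end{equation}
On $W\cap\{g\ge\epsilon\}$ and for large $r$, this follows from (ii) and \eqref{LK}. In the remaining cases it follows from $w_r\le1\le L^2$.

By (iii), there are $p_k\in\Pi_k$ with $\|f-p_k\|_K\le ce^{-k\gamma_2}$. By (i), $|p_{k+1}-p_k|\le ce^{k(g-\gamma_2)}$ on $\{g<\gamma_2\}$, so the $p_k$ converge there locally uniformly. The limit is $f$, because each component of this set meets $K$, and $K$ has no isolated points. Summing the differences gives
\begin{equation}\label{fp}
|f-p_k|\le c\,e^{k(g-\gamma_1)}
\end{equation}
on $\{g\le\gamma_1\}$. In particular, the $p_k$ are uniformly bounded on this set, and the maximum principle gives $|p_k|\le ce^{k(g-\gamma_1)}$ outside it. As $f$ is bounded on $W$, inequality \eqref{fp} holds on all of $W$.

Combining \eqref{wg} and \eqref{fp} yields $E_{2r-1}(f,\W(A);w_r)\le cL^2e^{-2r(\gamma_1-\epsilon)}$. Now apply Theorem~\ref{main}(b) with $s=r$. The polynomial factor is absorbed because $\gamma_1-\epsilon>\gamma'$.
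\end{proof}

\begin{example}
Let $T$ be the nonnormal $n\times n$ Toeplitz matrix with $1$ on the first superdiagonal, $\frac12$ on the second subdiagonal, and zeros elsewhere. Its symbol $a(t)=t+\frac12t^{-2}$ maps $|t|>1$ conformally onto the exterior of a filled deltoid $K$, so $g(a(t))=\log|t|$. The convex hull $W$ of $K$ is a triangle whose left side lies on $\operatorname{Re}z=-\frac34$. The numerical ranges $\W(T)$ lie in the interior of $W$ and exhaust it as $n\to\infty$.

Take the principal branch of $f(z)=(z+\frac34)^{1/2}$. As $n\to\infty$, the bound \eqref{old} tends to $2\Q E_k(f,W)$. This does not decay geometrically in $k$, since $f$ has a branch point on the boundary of $W$.

Now let $2r<i,j\le n-2r$. For $q\in\Pi_r$, the entries of $q(T)e_j$ and $q(T^T)e_i$ are the Fourier coefficients of $q\circ a$, so \eqref{LK} holds with $L=1$. On the branch cut, $g\ge\log t_0$, where $t_0>1.136$ solves $a(-t_0)=-\frac34$, that is, $4t_0^3-3t_0^2=2$. Theorem~\ref{rate} gives
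\[
\err_{ij}(f,T,M)\le c\cdot1.29^{-r}
\]
for all $M$ of depth $r$, with $c$ independent of $n$. For $i=j$ this covers the set $\Delta_{ii}^{(3r-3)}$ of~\cite{HMS}, because each step in $\ND(T)=\{1,-2\}$ can be undone by two steps.
\end{example}

\section{Hermitian matrices with spectral gaps}\label{s6}
In this section, $K$ is a union of $N+1$ disjoint compact real intervals of positive length, $[a,b]$ is its convex hull, and $g$ is its Green function. The \emph{gaps} are the $N$ components of $[a,b]\setminus K$. In this setting all powers of $r$ can be removed.

We use results of Christiansen, Simon and Zinchenko \cite[(1.8), Theorems~3.3 and~3.4]{CSZ}. For each gap $G$ and $r\ge1$, there is a real $q_{G,r}\in\Pi_r$ whose zeros are real and simple, with $\|q_{G,r}\|_K=1$ and $|q_{G,r}(x)|\ge\frac12e^{rg(x)-\mathrm{PW}(x)}$ for all $x\in G$. Here $\mathrm{PW}(x)$ is the sum of the critical values of the Green function with pole at $x$. There is one critical point in each component of $(\R\cup\{\infty\})\setminus K$ other than $G$. These components have positive distance from $G$, so $\mathrm{PW}$ is bounded on $G$. Hence
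\begin{equation}\label{csz}
|q_{G,r}(x)|\ge c_0\,e^{rg(x)}\qquad(x\in G),
\end{equation}
where $c_0\in(0,1]$ depends only on $K$.

\begin{theorem}\label{gaps}
There are constants $c_1,c_2>0$, depending only on $K$, such that the following holds for every $r\ge2$ and every bounded $f:[a,b]\to\C$, with $\mathcal E:=E_{2r-1}(f,[a,b];e^{-2rg})$.
\begin{enumerate}
\item[(a)] If $A$ is Hermitian with spectrum in $K$ and $M$ has depth $r$ for $(i,j)$, then $\err_{ij}(f,A,M)\le c_2\,\mathcal E$.
\item[(b)] The supremum of $\err_{11}(f,A,\Delta_{11}^{(2r-1)})$ over Hermitian matrices $A$ of all sizes with spectrum in $K$ is at least $c_1\,\mathcal E$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\Theta=\Phi$ consist of the constant $1$ and the $N$ polynomials $q_{G,r}$. By \eqref{csz}, $\|\Phi\|^2\ge c_0^2e^{2rg}$ on $[a,b]$. With $C,u,v$ from \eqref{Cuv}, the inequalities \eqref{root2} give $\alpha^2,\beta^2\le2(N+1)$ in Lemma~\ref{bilinear}. Applying part~(a) of that lemma to multiples of $f-p$, $p\in\Pi_{2r-1}$, proves the claim with $c_2=2(N+1)/c_0^2$.

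(b) Denote the supremum by $\varepsilon$. The diagonal entries of a real function of a Hermitian matrix are real. We may therefore treat real and imaginary parts separately and assume that $f$ is real.

\emph{Step 1: passing to compressions.} Let $D$ be Hermitian with spectrum in $K$, let $v$ be a unit vector, and let $\V$ be a subspace containing $v,Dv,\dots,D^{r-1}v$. Write $D_\V$ for the compression of $D$ to $\V$. We claim that
\begin{equation}\label{step1}
|v^*h(D)v-v^*h(D_\V)v|\le\varepsilon\qquad\text{for all }h\in f+\Pi_{2r-1}.
\end{equation}
If the $r$ Krylov vectors are dependent, they span an invariant subspace and the left side is zero. Otherwise, let $v_0,\dots,v_{r-1}$ be the Lanczos vectors and $\omega$ the size of $D$. Give $v_\ell$ the position $1+\ell\omega$. Place an orthonormal basis of the rest of $\V$ immediately before $v_{r-1}$, and one of $\V^\perp$ immediately after it. Fill the unused positions with a direct summand $aI$, and append the block $aI+(b-a)\mathbf 1\mathbf 1^T/(\omega+1)$ of size $\omega+1$.

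The resulting matrix $A$ has spectrum in $K$. By the three-term recurrence and the choice of the last block, its nonzero off-diagonals are exactly $\pm1,\dots,\pm\omega$. Thus $\Delta_{11}^{(2r-1)}=\{1,\dots,1+(r-1)\omega\}$, and the submatrix represents $D_\V\oplus aI$. This proves \eqref{step1} for $h=f$, and Lemma~\ref{sets}(a) allows us to add a polynomial.

\emph{Step 2: approximation on $K$.} Let $X\subset K$ be finite. By linear programming duality, there are probability measures $\mu_\pm$ on $X$ that agree on $\Pi_{2r-1}$ and satisfy
\[
\int f\,\mathrm d\mu_+-\int f\,\mathrm d\mu_-=2E_{2r-1}(f,X).
\]
Apply \eqref{step1} twice, with $D=\operatorname{diag}(X)$, with $v$ the vector of square roots of the masses of $\mu_\pm$, and with $\V$ the span of the $r$ Krylov vectors. The pair $(D_\V,v)$ is determined up to unitary equivalence by the moments of order at most $2r-1$, so $v^*f(D_\V)v$ is the same in both cases. Hence $E_{2r-1}(f,X)\le\varepsilon$.

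For $|X|\ge2r$, the sets $\{p\in\Pi_{2r-1}:\|f-p\|_X\le\varepsilon\}$ are compact, and we have just shown that they have the finite intersection property. So there is $p\in\Pi_{2r-1}$ such that $h:=f-p$ satisfies $|h|\le\varepsilon$ on $K$.

\emph{Step 3: a compression with one eigenvalue outside $K$.} Fix a point $x$ in a gap $G$. Let $R$ be the monic polynomial whose zeros are the $2N-2$ endpoints of the other gaps, and put $d=r+2N-2$ and $\Lambda=e^{dg(x)}$. By fact~(i) of Section~\ref{s5}, evaluation at $x$ has norm at most $\Lambda$ on $(\Pi_d,\|\cdot\|_K)$. By the Hahn--Banach and Carath\'eodory theorems, it is represented by finitely many real masses $\sigma_l$ at points $\lambda_l\in K$, with $\sum_l|\sigma_l|\le\Lambda$. Set $\tau_l=\sigma_lR(\lambda_l)/R(x)$, and keep only the indices $l=1,\dots,J$ with $\tau_l\ne0$. Then
\begin{equation}\label{tau}
\sum_l\tau_lq(\lambda_l)=q(x)\quad(q\in\Pi_r),\qquad\sum_l|\tau_l|\le c_3\Lambda,\qquad\sum_l\frac{|\tau_l|}{|\lambda_l-z|}\le c_3\Lambda
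\end{equation}
for all $z$ in the other gaps, with $c_3$ depending only on $K$. Here we used that $|R|$ is bounded below on $G$, and that $|\lambda_l-z|\ge|\lambda_l-z'|$ for one endpoint $z'$ of the gap containing $z$, which is a zero of $R$.

Fix $\eta>0$ with $\eta c_3(b-a)<\min\{1,1/(b-a)\}$. Put $m_l=\eta|\tau_l|/\Lambda$ and $\xi=\sum_{l=1}^Jm_l(\lambda_l-x)$, so that $|\xi|<1$. Add two further indices with
\[
\lambda_0=a,\quad m_0=\frac{1+\xi}{x-a},\qquad\lambda_{J+1}=b,\quad m_{J+1}=\frac1{b-x},\qquad\tau_0=\tau_{J+1}=0.
\]
From now on, sums run over $l=0,\dots,J+1$. All $m_l$ are positive, and $\sum_lm_l(\lambda_l-x)=0$. Define
\[
D=\operatorname{diag}(\lambda_l),\quad y=(\sqrt{m_l})_l,\quad\tilde v=(\tau_l/\sqrt{m_l})_l,\quad v=\tilde v/\|\tilde v\|,\quad\V=\big((D-xI)y\big)^\perp.
\]
For $q\in\Pi_{r-1}$, we have $y^T(D-xI)q(D)\tilde v=\sum_l\tau_l(\lambda_l-x)q(\lambda_l)=0$ by \eqref{tau}. Thus Step~1 applies to $\V$. Moreover, $y\in\V$ and $D_\V y=xy$.

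Let $z\notin K$ be an eigenvalue of $D_\V$. It lies in a gap, and its eigenvector is a multiple of $(D-zI)^{-1}(D-xI)y$. As this vector belongs to $\V$,
\[
0=\sum_l\frac{m_l(\lambda_l-x)^2}{\lambda_l-z}=(z-x)\Big(\frac{1+\xi}{z-a}+\frac1{b-z}+\sum_{l=1}^J\frac{m_l(\lambda_l-x)}{\lambda_l-z}\Big).
\]
The first sum is strictly increasing in $z\in G$, so $x$ is its only zero there. In any other gap, \eqref{tau} shows that the bracket exceeds $1/(b-a)-\eta c_3(b-a)>0$. Hence the spectrum of $D_\V$ lies in $K\cup\{x\}$.

\emph{Step 4: approximation in the gaps.} Let $\nu$ be the squared norm of the projection of $v$ onto the eigenspace of $D_\V$ for $x$. We have $y^T\tilde v=\sum_l\tau_l=1$ and $\|\tilde v\|^2\le c_3\Lambda^2/\eta$. The norm $\|y\|$ is bounded in terms of $K$, because $x-a$ and $b-x$ are at least the lengths of the outer intervals. Since $g$ is bounded on $[a,b]$,
\[
\nu\ge\frac1{\|y\|^2\|\tilde v\|^2}\ge c_4\,e^{-2rg(x)},
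\]
where $c_4\in(0,1]$ depends only on $K$. For the function $h$ of Step~2, inequality \eqref{step1} gives
\[
\nu|h(x)|\le|v^*h(D_\V)v|+\varepsilon\le|v^*h(D)v|+2\varepsilon\le3\varepsilon.
\]
As $x$ was arbitrary, $e^{-2rg}|h|\le3\varepsilon/c_4$ on all of $[a,b]$, which proves~(b).
\end{proof}

\subsection{Spectral projectors}
Suppose that $0$ lies in a gap $G$, and let $\chi$ be the indicator function of $(-\infty,0]$. For every Hermitian $A$ with eigenvalues of both signs, the expression \eqref{old} for $f=\chi$ equals $1$, whatever the degree. The weighted analysis gives the exact worst-case order.

\begin{corollary}\label{proj}
If $A$ is Hermitian with spectrum in $K$ and $M$ has depth $r\ge2$, then
\[
\err_{ij}(\chi,A,M)\le c\,e^{-2rg(0)},
\]
where $c$ depends only on $K$. Up to the constant, this is attained for every $r\ge2$. For $K=[-1,-\delta]\cup[\delta,1]$ with $0<\delta<1$,
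\[
\err_{ij}(\chi,A,M)\le4\Big(\frac{1-\delta}{1+\delta}\Big)^{2\lfloor(r-1)/2\rfloor}.
\]
\end{corollary}
\begin{proof}
Let $q\in\Pi_{r-1}$ have only real simple zeros, with $q(0)=1$. The Markov--Stieltjes construction \cite[Section~3.411]{Sz}, with nodes at $0$ and at the zeros of $q$, gives $p_\pm\in\Pi_{2r-2}$ with $p_-\le\chi\le p_+$ on $\R$ and $p_+-p_-=q^2$. Thus $|\chi-\frac12(p_++p_-)|\le\frac12q^2$. Lemma~\ref{sets}(b), Lemma~\ref{bilinear}(a) with $\Theta=\Phi=q$, and \eqref{root2} yield
\[
\err_{ij}(\chi,A,M)\le\|q\|_K^2.
\]
The first bound follows from \eqref{csz} with $q=q_{G,r-1}/q_{G,r-1}(0)$. For the second, let $\ell=\lfloor(r-1)/2\rfloor$ and take $q(x)$ proportional to $T_\ell\big((1+\delta^2-2x^2)/(1-\delta^2)\big)$, whose value at $0$ is at least $\frac12\big(\frac{1+\delta}{1-\delta}\big)^\ell$. Finally, the jump of $\chi$ forces $\mathcal E\ge\frac12e^{-2rg(0)}$, so Theorem~\ref{gaps}(b) gives the lower bound.
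\end{proof}

Our last example shows that for entries far from the diagonal, the depth cannot be replaced by half the degree of exactness.

\begin{example}\label{chain}
Let $n\ge4$ be even, and let $A$ be symmetric tridiagonal with zero diagonal and off-diagonal entries $1,\theta,1,\dots,\theta,1$, where $\theta>0$. Its eigenvalues lie within $\theta$ of $\pm1$. For $i=2$, $j=n-1$ and $k=n-3$, we have $\Delta_{ij}^{(k)}=\{2,\dots,n-1\}$. As $\theta\to0$, the entry $[\chi(A)]_{ij}$ tends to $0$.

The submatrix $B$ is nonsingular, has simple spectrum symmetric about $0$, and commutes with the reversal of indices. Exactly one of its negative eigenvalues tends to $0$. The corresponding eigenvector is symmetric or antisymmetric and concentrates on the two end indices, where the other eigenvectors with negative eigenvalues vanish in the limit. Hence $\err_{ij}(\chi,A,\Delta_{ij}^{(k)})\to\frac12$, however large $k$ is. For such entries one should use the first index set of Lemma~\ref{sets}(c).
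\end{example}

\section{Concluding remarks}\label{s7}
We have replaced the uniform approximation problem in the error bound of~\cite{HMS} by a weighted one. The new estimate contains the old one, and for index sets of depth $r$ it is sharp in the worst case up to a factor $O(r^2)$. For Hermitian matrices with spectrum in finitely many intervals, the worst-case error at a given depth is determined up to constants for every bounded function.

Two questions remain open. Remark~\ref{linear} shows that a factor of order $r$ is needed in \eqref{new}, but we do not know whether the additional factor $1+2\pi r$ for non-Hermitian matrices is. Also, the constants in Theorem~\ref{gaps} depend on $K$, and it would be useful to have a two-sided estimate that is uniform in the number and size of the gaps.

\end{document}
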